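\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{The Structural Error of Principal Components in Kernel Regression with Log-Concave Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regressing on $d$ principal components instead of the full input causes an error which no amount of data removes. For Lipschitz regression functions, the standard bound on this error is the sum of all discarded eigenvalues of the input covariance. We prove that for every log-concave input distribution, in every ambient dimension, the sum can be stopped after $d$ terms. For Gaussian inputs a single term suffices. We show that this fails in general, even up to logarithmic factors: a fixed power of $d$ terms is necessary. In particular, the Kannan--Lov\'asz--Simonovits inequality does not extend to typical parallel sections. As an application, principal component analysis with $d\le\log n$ components, followed by kernel regression on $n$ labeled samples, is shown to be minimax optimal up to a factor of order $d^2$ for every log-concave design. No spectral gap, eigenvalue decay or index model is assumed.
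\end{abstract}

\section{Introduction}

A common way to predict an output $Y$ from a high-dimensional input $X\in\R^D$ is to compute a few principal components of $X$ and to run a nonparametric regression on them. Let $P$ be the projection onto the $d$ leading eigenvectors of the covariance matrix, whose eigenvalues are $\sigma_1\ge\dots\ge\sigma_D$. The two-step procedure estimates $\E[Y|PX]$, while the object of interest is $f_\rho(X)=\E[Y|X]$. Its risk is therefore the sum of an estimation error and a \textsl{structural error}.

Eckstein, Iske and Trabs (2023) analyzed the estimation error for principal component analysis (PCA) combined with kernel regression. For the structural error of a $1$-Lipschitz function $f_\rho$ they obtained
\begin{equation}\label{eq:old}
\E\big|f_\rho(X)-\E[Y|PX]\big|^2\le 4\sum_{j=d+1}^{D}\sigma_j .
\end{equation}
This bound is small only if the retained components explain nearly all of the variance. It gives no information when a few strong directions stand out from very many weak ones, although PCA is often used for just such data. It also leaves open whether a reduction that ignores $Y$ can compete with the best possible estimator of $f_\rho$.

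\medskip
We address both points for log-concave inputs. This class contains the Gaussian distributions and the uniform distributions on all convex bodies, and it allows strong nonlinear dependence between the components. Theorem~\ref{thm:struct} shows that, with a universal constant $C$,
\begin{equation}\label{eq:new}
\E\big|f_\rho(X)-\E[Y|PX]\big|^2\le C\sum_{j=d+1}^{2d}\sigma_j .
\end{equation}
Neither $D$ nor the eigenvalues beyond $\sigma_{2d}$ enter. The reason is a stability property of log-concave distributions, Theorem~\ref{thm:trace}: conditioning on $d$ coordinates creates an excess covariance whose trace is of order at most $d$.

For Gaussian inputs the right-hand side of \eqref{eq:new} can be replaced by $\sigma_{d+1}$. Since the Kannan--Lov\'asz--Simonovits (KLS) conjecture has recently been proved, one might expect the same for log-concave inputs, perhaps up to logarithms. This is false. In Theorem~\ref{thm:counter} we construct log-concave distributions whose conditional covariance has a polynomially large eigenvalue. Their structural error can be as large as $cd^{\kappa}\sigma_{d+1}$ for a universal $\kappa>0$. So the number of eigenvalues needed in \eqref{eq:new} is independent of $D$ and polynomial in $d$. We do not determine the exact exponent, which lies in $[\kappa,1]$.

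Theorem~\ref{thm:risk} and Corollary~\ref{cor:minimax} turn the upper bound into a guarantee for the whole procedure. With $n$ labeled samples and a suitable $d\le\log n$, its risk is at most $Cd^2$ times the minimax risk. The comparison holds for each individual log-concave design, and against estimators that know the design exactly.

\medskip
Bounds on $f-\E[f|PX]$ through Poincar\'e inequalities on the fibers of $P$ are standard for active subspaces (Constantine, Dow and Wang, 2014; Zahm et al., 2020). They use a Poincar\'e constant that is uniform over the fibers, as for Gaussian inputs. Parente, Wallin and Wohlmuth (2020) showed that no such constant exists for exponential distributions and gave weaker substitutes. We bound the average over the fibers instead. Bing, He and Wang (2025) proved optimality of kernel regression after PCA in a factor model, where $Y$ depends on the inputs only through the latent factors. Here $f_\rho$ may depend on all coordinates. Lipschitz regression has been studied under isotropic log-concave designs by Bizeul and Klartag (2025), and under product measures by Adcock, Maier and Parhi (2025) and by Liu (2026), who obtains sharp rates. Corollary~\ref{cor:minimax} does not sharpen those rates. It applies to arbitrary spectra and dependent components, and it concerns the two-step procedure itself.

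\medskip
Section~\ref{sec:cond} introduces the setting and states the two results on conditional covariances. Section~\ref{sec:dim} applies them to the structural error and to kernel regression after PCA. Section~\ref{sec:ex} discusses examples, and Section~\ref{sec:proofs} contains the proofs.

\medskip
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms, and $\|Z\|_r=(\E|Z|^r)^{1/r}$. For a symmetric matrix $A$, $A_+$ is its positive part. If $A\succeq0$, then $\|A\|_{(r)}$ is the sum of its $r$ largest eigenvalues, where missing eigenvalues count as zero. The letters $c,C$ denote positive universal constants that may change from line to line.

\section{Log-Concave Inputs: Setting, Stability, and a Counterexample}\label{sec:cond}

\subsection{Setting}

\begin{assumption}\label{ass:X}
$X\sim\rho_X$ is centered and has a log-concave density on $\R^D$. Its covariance matrix $\Sigma$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_D$, and $\sigma_j:=0$ for $j>D$.
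\end{assumption}

We use the following classical facts (see Brazitikos et al., 2014). Marginals, conditionals and convolutions of log-concave densities are log-concave (Pr\'ekopa's theorem). A centered log-concave real variable $T$ with $\E T^2\le1$ satisfies $\PP(T>x)\le Ce^{-cx}$. If $Z$ has density $e^{-W}$ on an open convex set and $\nabla^2W\succ0$, then the Brascamp--Lieb inequality $\Var\,g(Z)\le\E\langle(\nabla^2W)^{-1}\nabla g,\nabla g\rangle$ holds. We also need two deep results.

\begin{theorem}[Bizeul, Klartag and Lehec, 2026; Klartag and Lehec, 2025]\label{thm:kls}
There is a universal constant $C_0\ge1$ such that, for every random vector $Z$ in $\R^k$ with a log-concave density $p$ and covariance $\Gamma$,
\begin{itemize}
\item[(i)] $\Var\,g(Z)\le C_0\,\E\langle\Gamma\nabla g(Z),\nabla g(Z)\rangle$ for all Lipschitz functions $g$,
\item[(ii)] $\|p\|_\infty\le C_0^k(\det\Gamma)^{-1/2}$.
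\end{itemize}
\end{theorem}

Part (i) is the KLS inequality in affine invariant form; see also Balasubramanian and Kasiviswanathan (2026). Part (ii) is the slicing theorem. Since a Poincar\'e inequality implies exponential concentration (Gromov and Milman, 1983), part (i) yields, for $1$-Lipschitz $g$ and $r\ge2$,
\begin{equation}\label{eq:GM}
\|g(Z)-\E g(Z)\|_r\le Cr\|\Gamma\|_\op^{1/2}.
\end{equation}

\subsection{Stability Result}

The average of $\Cov(V|U)$ is dominated by $\Cov(V)$. This does not control its largest eigenvalue, because the corresponding eigenvector may depend on $U$. The next result provides such a control.

\begin{theorem}\label{thm:trace}
Let $(U,V)$ have a log-concave density on $\R^d\times\R^k$. If $\Cov(V)=I$, then
\begin{equation}\label{eq:trace}
\E\,\Tr\big(\Cov(V|U)-2I\big)_+\le16\,C_0\,d .
\end{equation}
For arbitrary $\Cov(V)$ and every $q\ge1$,
\begin{equation}\label{eq:kyfan}
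\E\|\Cov(V|U)\|_{(q)}\le18\,C_0\,\|\Cov(V)\|_{(q\vee d)} .
\end{equation}
\end{theorem}

The proof reveals $U$ gradually by stochastic localization (Eldan, 2013; Lee and Vempala, 2017). In work on the KLS conjecture this process is run for a short time, whereas we have to run it forever. This is possible because the total quadratic variation of the normalized covariance is at most a multiple of $d$.

\begin{example}
Let $(U_j,V_j)$, $j\le d$, be independent with density $\frac12e^{-u}\mathbf 1\{|v|<u\}$. Then $\Var(V_j|U)/\Var(V_j)=U_j^2/6$, so the order $d$ in \eqref{eq:trace} is optimal. The largest eigenvalue is of order $\log^2d$.
\end{example}

\subsection{A Counterexample}

The preceding example suggests that the largest eigenvalue grows at most logarithmically. In fact it can grow polynomially.

\begin{theorem}\label{thm:counter}
There are universal constants $c,\kappa>0$ with the following property. For every $d\ge1$ there is a pair $(U,V)$ with a log-concave density on $\R^d\times\R^k$, $k\le\sqrt{2d}$, such that $(U,-V)$ has the same law as $(U,V)$, $\Cov(V)=I$, and
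\[
\E\|\Cov(V|U)\|_\op\ge c\,d^{\kappa}.
\]
\end{theorem}

After centering and a linear change of $U$, this pair is isotropic. Its Poincar\'e constant is then at most $C_0$, while the Poincar\'e constants of its conditional laws average at least $cd^\kappa$.

In the construction, $U$ is a random symmetric matrix whose eigenvalues spread over many scales, and $V$ is Gaussian with covariance $U^{-\gamma}$ for a small $\gamma>0$. We show that the joint density is log-concave on a convex set which carries most of the mass, and we restrict to that set.

\section{Dimensionality Reduction}\label{sec:dim}

\subsection{The Structural Error}

Let $P$ be the projection onto $d$ leading eigenvectors of $\Sigma$. One reduction is often used for several tasks, so we allow $q$ outputs.

\begin{theorem}\label{thm:struct}\leavevmode
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass:X}, let $Q$ be an orthogonal projection of rank $d\ge1$, let $Q^\perp=I-Q$, and let $F\colon\R^D\to\R^q$ be $1$-Lipschitz. Then
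\[
\E\big|F(X)-\E[F(X)|QX]\big|^2\le18\,C_0^2\,\|Q^\perp\Sigma Q^\perp\|_{(q\vee d)} .
\]
For $Q=P$ the right-hand side is $18\,C_0^2\sum_{j=d+1}^{d+(q\vee d)}\sigma_j$.
\item[(ii)] For every $d\ge1$ there are $X$ satisfying Assumption~\ref{ass:X} with $D>d$ and a bounded $1$-Lipschitz $f\colon\R^D\to\R$ such that
\[
\E\big|f(X)-\E[f(X)|PX]\big|^2\ge c\,d^\kappa\sigma_{d+1}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
For $q\ge d$, part (i) is sharp up to the constant: if $X$ is Gaussian and $F$ consists of the next $q$ principal components, the error is $\sigma_{d+1}+\dots+\sigma_{d+q}$. The proof of part (i) uses Theorem~\ref{thm:kls}(i) only in dimensions up to $D$. With the earlier bound of Klartag (2023) in its place, the constant becomes $C\log^2(1+D)$. Part (ii) does not use Theorem~\ref{thm:kls}.
\end{remark}

\subsection{Principal Component Analysis}

Let $X_1',\dots,X_m'$ be independent copies of $X$. Let $\hat P_m$ project onto $d$ leading eigenvectors of $\hat\Sigma=\frac1m\sum_iX_i'X_i'^\top$. To apply Theorem~\ref{thm:struct} we do not need $\hat P_m$ to be close to $P$, and so no spectral gap is required.

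\begin{lemma}\label{lem:pca}
Under Assumption~\ref{ass:X}, with probability at least $1-C/m$,
\[
\|\hat P_m^\perp\Sigma\hat P_m^\perp\|_{(d)}\le3\sum_{j=d+1}^{2d}\sigma_j+C\,\frac{d\,\Tr\,\Sigma}m .
\]
\end{lemma}

\subsection{Overall Error for PCA and Kernel Regression}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\sim\rho$, independent of the $X_i'$. The latter may be unlabeled data or a separate part of the sample.

\begin{assumption}\label{ass:Y}
We have $\sigma_1=1$ and $|Y|\le1$, and $f_\rho(x)=\E[Y|X=x]$ has a $1$-Lipschitz version on $\R^D$.
\end{assumption}

For bounded $Y$ and Lipschitz $f_\rho$, this is achieved by rescaling $X$ and $Y$. In every dimension we use the Mat\'ern kernel of order $3/4$,
\begin{equation}\label{eq:kernel}
K(x,x')=\frac1{\Gamma(3/4)}\int_0^\infty r^{-1/4}e^{-r}\,e^{-|x-x'|^2/(4r)}\,dr .
\end{equation}
It satisfies $K(x,x)=1$. With $\mathcal H$ its reproducing kernel Hilbert space on the range of $\hat P_m$, set
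\[
\hat f_{\lambda,n}:=\mathop{\mathrm{arg\,min}}_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\big(f(\hat P_mX_i)-Y_i\big)^2+\lambda\|f\|_{\mathcal H}^2 ,
\]
and let $\hat{\boldsymbol f}_{\lambda,n}$ be this function clipped to $[-1,1]$. Finally, put $\Delta_d(s):=\prod_{j\le d}(1+\sigma_j/s)^{1/2}$.

\begin{theorem}\label{thm:risk}
There is a universal $C_1\ge2$ such that the following holds under Assumptions~\ref{ass:X} and~\ref{ass:Y}. Let $1\le d\le D$ and $s\in(0,1]$ satisfy $ns\ge C_1^d\Delta_d(s)$, and let $\lambda=d/(ns^{1/4})$. Then
\[
\E\|\hat{\boldsymbol f}_{\lambda,n}\circ\hat P_m-f_\rho\|_{L^2(\rho_X)}^2\le C\Big(s+\sum_{j=d+1}^{2d}\sigma_j+\frac{d\,\Tr\,\Sigma}m\Big).
\]
\end{theorem}

The error is measured against $f_\rho$ itself, and no regularity of $\E[Y|PX]$ is assumed. To judge the bound, define the minimax risk of a given design by
\[
\mathcal R_n(\rho_X):=\inf_{\hat f}\sup_\rho\ \E\|\hat f-f_\rho\|^2_{L^2(\rho_X)} .
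\]
The supremum runs over all $\rho$ with marginal $\rho_X$ that satisfy Assumption~\ref{ass:Y}. The estimators use $n$ labeled samples and may depend on $\rho_X$. Write
\[
s_d:=\Big(\frac{\sigma_1\cdots\sigma_d}{n^2}\Big)^{1/(d+2)} .
\]

\begin{proposition}\label{prop:lower}
Under Assumption~\ref{ass:X} with $\sigma_1=1$, we have $\mathcal R_n(\rho_X)\ge c\,s_d/d$ for all $1\le d\le D$.
\end{proposition}

\begin{corollary}\label{cor:minimax}
Suppose Assumptions~\ref{ass:X} and~\ref{ass:Y} hold. Let $B=2C_1^2$, $n\ge B^{3/2}$ and $m\ge n^{2/3}\,\Tr\,\Sigma$. Let $d\le D$ be the largest index with $\sigma_d\ge Bs_d$, and choose $\lambda$ as in Theorem~\ref{thm:risk} with $s=Bs_d$. Then $d\le\log n$ and
\[
\E\|\hat{\boldsymbol f}_{\lambda,n}\circ\hat P_m-f_\rho\|_{L^2(\rho_X)}^2\le C\,d\,s_d\le C\,d^2\,\mathcal R_n(\rho_X).
\]
\end{corollary}

Hence, for the worst-case risk over Lipschitz functions, no supervised or nonlinear reduction can improve on PCA by more than a factor $C\log^2n$ under any log-concave design. The tuning uses the spectrum of $\Sigma$ and nothing else. If $\Tr\,\Sigma\le n^{1/3}$, splitting the labeled sample provides enough data for the first step.

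\section{Examples}\label{sec:ex}

\begin{example}
Fix $d$ and let $\sigma_1=\dots=\sigma_d=1$ and $\sigma_{d+1}=\dots=\sigma_D=\eps^2$. The bound \eqref{eq:old} is of order $(D-d)\eps^2$, while \eqref{eq:new} is of order at most $d\eps^2$. If $\eps^2\le n^{-2/(d+2)}$ and $m$ is large enough, Theorem~\ref{thm:risk} gives the optimal $d$-dimensional rate $n^{-2/(d+2)}$. This remains true when the retained components explain an arbitrarily small fraction of the variance.
\end{example}

\begin{example}
Let $\sigma_j=e^{1-j}$ with $D$ large. In Corollary~\ref{cor:minimax} we find $d=2\sqrt{\log n}+O(1)$ and $s_d\asymp e^{-2\sqrt{\log n}}$. Up to constants, the minimax risk and the worst-case risk of the procedure lie between $(\log n)^{-1/2}e^{-2\sqrt{\log n}}$ and $(\log n)^{1/2}e^{-2\sqrt{\log n}}$. These bounds do not change if all eigenvalues after $\sigma_{d+1}$ are raised to $\sigma_{d+1}$.
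\end{example}

\begin{example}
Log-concavity cannot be replaced by sub-Gaussian tails. Let $X=(U,\eps RG)$ with $\eps\le1/2$. Here $U\in\R^d$ and $G\in\R^{D-d}$ are standard Gaussian, $R$ is uniform on $\{1,2\}$, and all three are independent. For $f(x)=|x-Px|$ the structural error is at least $\eps^2(\E|G|)^2/4$, which is of the same order as \eqref{eq:old}.
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:cond}}

The first lemma refines the usual third moment bound by the factor $1-ta$. The use of Bochner's formula follows the improved Lichnerowicz inequality of Klartag (2023).

\begin{lemma}\label{lem:third}
Let $(U,V)$ have a density proportional to $e^{\langle\theta,u\rangle-t|u|^2/2}p(u,v)$, where $t>0$ and $p$ is a log-concave probability density. Let $\bar U,\bar V$ be the centered variables, $A=\Cov(V)$, $e$ a unit vector, and $a=\Var\langle e,U\rangle$. Then
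\[
\big\|A^{-1/2}\,\E[\langle e,\bar U\rangle\bar V\bar V^\top]\,A^{-1/2}\big\|_\HS^2\le4C_0\,a(1-ta).
\]
\end{lemma}

\begin{proof}
Convolving $p$ with a Gaussian of vanishing variance, we may assume that $p$ is smooth and positive, since all moments converge. Pass to affine coordinates $x$ in which $(U,V)$ is centered with identity covariance, and write its density as $e^{-W}$. Then $\langle e,\bar U\rangle=\ell(x):=\langle\xi,x\rangle$ with $|\xi|^2=a$, and $\nabla^2W\succeq t\xi\xi^\top$. For symmetric $M$ with $\|M\|_\HS=1$, the quadratic form $\bar V^\top A^{-1/2}MA^{-1/2}\bar V$ equals $x^\top M'x$ for a symmetric $M'$ with $\|M'\|_\HS=1$.

Let $L=\Delta-\nabla W\cdot\nabla$ and $g\in C_c^\infty$. Bochner's formula, Jensen's inequality and $\E\langle\xi,\nabla g\rangle=-\E[\ell\,Lg]$ give
\[
\E(Lg)^2=\E\|\nabla^2g\|_\HS^2+\E\langle\nabla^2W\nabla g,\nabla g\rangle\ge\E\|\nabla^2g\|_\HS^2+t\,(\E[\ell\,Lg])^2 .
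\]
Integrating by parts and applying Theorem~\ref{thm:kls}(i) to each $\partial_ig$, we obtain
\[
\big(\E[x^\top M'x\,Lg]\big)^2=4\big(\E\langle M'x,\nabla g-\E\nabla g\rangle\big)^2\le4C_0\,\E\|\nabla^2g\|^2_\HS\le4C_0\big(\E(Lg)^2-t(\E[\ell\,Lg])^2\big).
\]
The functions $Lg$ are dense among the centered functions in $L^2(e^{-W})$ (Cordero-Erausquin, Fradelizi and Maurey, 2004). Let $Lg\to\ell$ and take the supremum over $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
Let $\Cov(V)=I$. Put $\theta_t=tU+B_t$ for an independent Brownian motion $B$ in $\R^d$, and write $\E_t$ and $\Cov_t$ for conditioning on $(\theta_r)_{r\le t}$. The conditional law of $(U,V)$ has the form in Lemma~\ref{lem:third}. Define
\[
A_t=\Cov_t(V),\qquad S_t=\Cov_t(U),\qquad N_t=\Cov_t(V,U).
\]
For polynomials $g$, the filtering equation reads $d\,\E_tg=\langle\Cov_t(g,U),d\tilde B_t\rangle$, where $\tilde B$ is the innovation Brownian motion. Hence
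\[
d\,\E_tU=S_t\,d\tilde B_t,\qquad dA_t=\sum_{i=1}^dH_{i,t}\,d\tilde B_{i,t}-N_tN_t^\top dt,\qquad H_{i,t}=\E_t[\bar U_i\bar V\bar V^\top],
\]
where bars denote centering under $\E_t$.

Let $\Xi_t=\sum_i\|A_t^{-1/2}H_{i,t}A_t^{-1/2}\|_\HS^2$. This sum does not depend on the orthonormal basis of $\R^d$. Applying Lemma~\ref{lem:third} in an eigenbasis of $S_t$ gives $\Xi_t\le4C_0\Tr(S_t-tS_t^2)$. By It\^o's isometry, $\E\,\Tr\,S_t=\E|U|^2-\E|\E_tU|^2$ has derivative $-\E\,\Tr\,S_t^2$. Moreover, $tS_t\preceq I$ by the Brascamp--Lieb inequality. So for every $T>0$,
\begin{equation}\label{eq:QV}
\int_0^T\E\,\Xi_t\,dt\le4C_0\int_0^T\frac d{dt}\big(t\,\E\,\Tr\,S_t\big)\,dt=4C_0\,T\,\E\,\Tr\,S_T\le4C_0d .
\end{equation}

Define $\chi\in C^2(0,\infty)$ by $\chi(1)=0$ and $\chi'(x)=(1-1/x)_+^2$. Then $\chi(x)\ge(x-2)_+/4$. As $\chi'$ is a $2$-Lipschitz function of $1/x$,
\[
0\le\frac{\chi'(x)-\chi'(y)}{x-y}\le\frac2{xy}.
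\]
The second derivative of $A\mapsto\Tr\,\chi(A)$ in direction $H$ is the sum of these divided differences, evaluated at the eigenvalues of $A$ and weighted by $H_{ij}^2$. It is therefore at most $2\|A^{-1/2}HA^{-1/2}\|_\HS^2$. The drift $-N_tN_t^\top$ can only decrease $\Tr\,\chi(A_t)$, because $\chi'\ge0$. Since $\chi(A_0)=0$, It\^o's formula, a stopping argument, Fatou's lemma and \eqref{eq:QV} yield $\E\,\Tr\,\chi(A_T)\le4C_0d$.

As $\theta_t/t\to U$, the whole path $\theta$ generates the same $\sigma$-field as $(U,B)$, up to null sets. By martingale convergence, $A_T\to\Cov(V|U)$ almost surely. Fatou's lemma now proves \eqref{eq:trace}.

For general $\Gamma=\Cov(V)$, let $\Phi=\Gamma^{-1/2}\Cov(V|U)\Gamma^{-1/2}$ and $G=(\Phi-2I)_+$. From $\Phi\preceq2I+G$ we get
\[
\|\Cov(V|U)\|_{(q)}\le2\|\Gamma\|_{(q)}+\Tr(\Gamma G).
\]
We have $0\preceq\E G\preceq\E\Phi\preceq I$ and $\Tr\,\E G\le16C_0d$. Ky Fan's maximum principle, applied to $\E G/(16C_0)$, gives $\Tr(\Gamma\,\E G)\le16C_0\|\Gamma\|_{(d)}$. This proves \eqref{eq:kyfan}.
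\end{proof}

For the counterexample we work in the space of real symmetric $k\times k$ matrices. Given $\omega>0$, put $\psi(x)=\omega x-\frac43x^{3/4}$. Let $U$ have density proportional to $e^{-\Tr\,\psi(u)}$ on $\{u\succ I\}$. Denote its eigenvalues by $u_1\le\dots\le u_k$, and let $N(t)=\#\{j:u_j\le t\}$. The next lemma tunes $\omega$ so that the spectrum just reaches the boundary of this domain. It uses the loop equation of random matrix theory (see, e.g., Johansson, 1998).

\begin{lemma}\label{lem:matrix}
For every $k\ge1$ there is $\omega>0$ such that
\begin{itemize}
\item[(a)] $\PP(u_1>1+x)\le e^{-x}$ for all $x\ge0$,
\item[(b)] $\E N(t)\le20\,t^{3/4}$ for all $t>0$,
\item[(c)] with probability at least $0.95$, $u_j\ge c\,j^{4/3}$ for all $j\le k$.
\end{itemize}
\end{lemma}

\begin{proof}
The quantity $\E\sum_j\psi'(u_j)=k\omega-\E\sum_ju_j^{-1/4}$ is continuous in $\omega$ and lies between $k(\omega-1)$ and $k\omega$. Choose $\omega$ such that it equals $1$.

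(a): Shifting $u$ by $xI$ shows that
\[
\PP(u_1>1+x)=\E\exp\Big(-\sum_j\big(\psi(u_j+x)-\psi(u_j)\big)\Big).
\]
This function has value $1$ and derivative $-1$ at $x=0$. Since $\Tr\,\psi$ is convex, the function is log-concave by Pr\'ekopa's theorem, and (a) follows.

(b): The unordered eigenvalues have density proportional to $\prod_{i<j}|u_i-u_j|\,e^{-\sum_j\psi(u_j)}$ on $(1,\infty)^k$. For $t\ge1$ let $F(x)=1-\frac{1+t}{x+t}$ and $Z_t=\sum_j(u_j+t)^{-1}$. As $F(1)=0$, integration by parts gives
\[
\E\Big[\sum_jF'(u_j)+\sum_{i<j}\frac{F(u_i)-F(u_j)}{u_i-u_j}\Big]=\E\sum_j\psi'(u_j)F(u_j).
\]
The left-hand side is at least $\frac{1+t}2\E Z_t^2$. By the choice of $\omega$, the right-hand side equals $1-(1+t)\E\sum_j\psi'(u_j)/(u_j+t)$. Using $-\psi'(x)\le x^{-1/4}$, we get
\begin{equation}\label{eq:loop}
\frac12(\E Z_t)^2\le\frac1t+\E\sum_j\frac{u_j^{-1/4}}{u_j+t}.
\end{equation}
Let $z=\sup_{t\ge1}t^{1/4}\E Z_t$, which is finite because $Z_t\le k/t$. Since $N(t)\le2tZ_t$ and $N$ vanishes below $1$, we have $\E N(x)\le2zx^{3/4}$ for all $x>0$. The function $x^{-1/4}/(x+t)$ is decreasing, so the last term in \eqref{eq:loop} is at most
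\[
\frac{3z}2\int_0^\infty\frac{x^{-1/2}}{x+t}\,dx=\frac{3\pi z}{2\sqrt t}.
\]
Thus $z^2\le2+3\pi z$, whence $z\le10$.

(c): The ordered eigenvalues have a log-concave density on a convex set. The Hessian of its potential dominates the diagonal matrix with entries $\psi''(u_j)=\frac14u_j^{-5/4}$. By the Brascamp--Lieb inequality,
\[
\Var\,Z_t\le\E\sum_j\frac{4u_j^{5/4}}{(u_j+t)^4}\le4t^{-7/4}\,\E Z_t\le40\,t^{-2}.
\]
Hence $\PP(Z_t>(10+y)t^{-1/4})\le40y^{-2}t^{-3/2}$. Sum this over $t=1,2,4,\dots$ with a large constant $y$, and use that $Z_t$ decreases in $t$. With probability at least $0.95$ we obtain $N(t)\le Ct^{3/4}$ for all $t\ge1$. Take $t=u_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $U$ be as in Lemma~\ref{lem:matrix} and let $\gamma\in(0,1/16]$, to be fixed below. Put $V=U^{-\gamma/2}G$ for an independent standard Gaussian vector $G\in\R^k$. The law $\mu_0$ of $(U,V)$ has density proportional to $e^{-W}$ on $\{u\succ I\}\times\R^k$, where
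\[
W(u,v)=\Tr\,\psi(u)-\frac\gamma2\log\det u+\frac12v^\top u^\gamma v .
\]
Write $R_t=(u+tI)^{-1}$ and define
\[
\mathcal T=\big\{(u,v):\ u\succ I,\ \ v^\top R_tv\le A\,t^{-1/4-\gamma}\text{ for all }t>0\big\}.
\]
This set is convex, because $(u,v)\mapsto v^\top(u+tI)^{-1}v$ is jointly convex.

\emph{Step 1: $\mu_0(\mathcal T)\ge0.9$ for a universal $A$, independent of $\gamma$ and $k$.}
The coordinates $G_j$ of $G$ in an eigenbasis of $U$ are independent standard Gaussians, independent of $U$. By the maximal inequality for the reverse martingale of averages, with probability at least $0.95$ we have $\sum_{j\le i}G_j^2\le20i$ for all $i$. If the event in Lemma~\ref{lem:matrix}(c) also holds, summation by parts gives, for all $t>0$,
\[
V^\top R_tV=\sum_j\frac{u_j^{-\gamma}G_j^2}{u_j+t}\le C\sum_j\frac{j^{-4\gamma/3}}{j^{4/3}+t}\le C\int_0^\infty\frac{x^{-4\gamma/3}}{x^{4/3}+t}\,dx\le A\,t^{-1/4-\gamma}.
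\]

\emph{Step 2: $W$ is convex on $\mathcal T$ if $\gamma$ is a small enough universal constant.}
The term $-\frac\gamma2\log\det u$ is convex. We differentiate the other two terms twice at $(u,v)\in\mathcal T$ in a direction $(H,w)$. Work in a basis with $u=\mathrm{diag}(u_1,\dots,u_k)$, and let
\[
a_{ij}=\frac{u_i^{-1/4}-u_j^{-1/4}}{u_j-u_i},\qquad g_{ij}=\frac{u_j^\gamma-u_i^\gamma}{u_j-u_i},
\]
extended by continuity. With $c_r=\sin(\pi r)/\pi$ we have
\[
x^{-1/4}=c_{1/4}\int_0^\infty\frac{t^{-1/4}}{x+t}\,dt,\qquad x^\gamma=c_\gamma\int_0^\infty t^{\gamma-1}\Big(1-\frac t{x+t}\Big)dt .
\]
So the second derivative of $\Tr\,\psi(u)$ is
\[
\mathcal Q:=\sum_{i,j}a_{ij}H_{ij}^2=c_{1/4}\int_0^\infty t^{-1/4}\|R_t^{1/2}HR_t^{1/2}\|_\HS^2\,dt .
\]
With $y_i=\sum_jg_{ij}H_{ij}v_j$, the second derivative of $\frac12v^\top u^\gamma v$ is
\begin{equation}\label{eq:hess}
w^\top u^\gamma w+2w^\top y-c_\gamma\int_0^\infty t^\gamma|R_t^{1/2}HR_tv|^2\,dt .
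\end{equation}
We have $|R_t^{1/2}HR_tv|^2\le\|R_t^{1/2}HR_t^{1/2}\|_\HS^2\,v^\top R_tv$. By the definition of $\mathcal T$, the last term of \eqref{eq:hess} is therefore at least $-A(c_\gamma/c_{1/4})\mathcal Q\ge-5A\gamma\mathcal Q$.

The first two terms of \eqref{eq:hess} add up to at least $-\sum_iu_i^{-\gamma}y_i^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:row}
u_i^{-\gamma}y_i^2\le\Big(\sum_ja_{ij}H_{ij}^2\Big)\sum_j\frac{u_i^{-\gamma}g_{ij}^2}{a_{ij}}v_j^2 .
\end{equation}
Fix $i,j$ and put $M=u_i\vee u_j$ and $\zeta=(u_i\wedge u_j)/M$. The inequalities $1-\zeta^\gamma\le\gamma\log(1/\zeta)$, $\zeta\log(1/\zeta)\le1-\zeta$ and $1-\zeta^{1/4}\ge(1-\zeta)/4$ give
\[
g_{ij}\le\gamma M^{\gamma-1}\big(1+\log(1/\zeta)\big),\qquad a_{ij}\ge\tfrac14M^{-5/4}\zeta^{-1/4}.
\]
We also have $u_i\ge\zeta M$, $\gamma\le1/16$ and $(1+\log(1/\zeta))^2\le C\zeta^{-1/16}$. Hence
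\[
\frac{u_i^{-\gamma}g_{ij}^2}{a_{ij}}\le C\gamma^2M^{\gamma-3/4}\zeta^{1/8}\le C\gamma^2\int_{u_i}^\infty\Big(\frac{u_i}t\Big)^{1/8}\frac{t^{1/4+\gamma}}{u_j+t}\,\frac{dt}t ,
\]
where the second inequality follows by restricting the integral to $[M,2M]$. Multiply by $v_j^2$, sum over $j$ and use the definition of $\mathcal T$ again. This shows that the second factor in \eqref{eq:row} is at most $CA\gamma^2$. Altogether, the second derivative of $W$ is at least $(1-5A\gamma-CA\gamma^2)\mathcal Q$. We fix $\gamma$ so small that this is nonnegative.

\emph{Step 3: the covariances.}
By Step 2, $\mu=\mu_0(\,\cdot\,|\mathcal T)$ has a log-concave density. It is invariant under $v\mapsto-v$ and under $(u,v)\mapsto(OuO^\top,Ov)$ for orthogonal $O$. Thus $\E_\mu[V|U]=0$ and $\Cov_\mu(V)=\tau I$ for some $\tau>0$. By Step 1 and Lemma~\ref{lem:matrix}(b),
\[
k\tau\le2\,\E_{\mu_0}\Tr\,U^{-\gamma}\le2\gamma\int_1^\infty\min\{20t^{3/4},k\}\,t^{-\gamma-1}dt\le Ck^{1-4\gamma/3}.
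\]
Let $e(U)$ be the unit eigenvector for $u_1$, so that $\langle e(U),V\rangle^2=u_1^{-\gamma}G_1^2$. By Lemma~\ref{lem:matrix}(a), the event $\{u_1\le4,\ |G_1|\ge1\}$ has $\mu_0$-probability at least $0.3$, and hence $\mu$-probability at least $0.2$. Therefore
\[
\E_\mu\|\Cov_\mu(V|U)\|_\op\ge\E_\mu\langle e(U),V\rangle^2\ge\tfrac1{20}\ge c\,k^{4\gamma/3}\tau .
\]
Given $d$, take the largest $k$ with $k(k+1)/2\le d$. Append independent Gaussian coordinates to $U$ to reach dimension $d$, and divide $V$ by $\sqrt\tau$. The claim follows with $\kappa=2\gamma/3$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:dim}}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
(i): Write $X=(U,V)$ with $U=QX$ and $V=Q^\perp X$. The Jacobian $J$ of $v\mapsto F(u,v)$ satisfies $J^\top J\preceq I$ and $\Tr(J^\top J)\le q$. Apply Theorem~\ref{thm:kls}(i) to each component of $F$ under the conditional law of $V$ given $U$. This gives
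\[
\E\big|F(X)-\E[F(X)|U]\big|^2\le C_0\,\E\,\Tr\big(\Cov(V|U)J^\top J\big)\le C_0\,\E\|\Cov(V|U)\|_{(q)},
\]
and \eqref{eq:kyfan} completes the proof.

(ii): Take $(U,V)$ from Theorem~\ref{thm:counter}, with $U$ centered. Let $e(u)$ be a measurable leading unit eigenvector of $\Cov(V|U=u)$, so that $\E\langle e(U),V\rangle^2\ge cd^\kappa$. The map $e$ is an almost everywhere limit of Lipschitz maps $\tilde e$ into the unit ball. Let $\pi_R$ be the projection onto the centered ball of radius $R$. By dominated convergence we can choose $\tilde e$ and $R$ such that $g(u,v)=\langle\tilde e(u),\pi_R(v)\rangle$ satisfies $\E g(U,V)^2\ge cd^\kappa/2$. As $g$ is odd in $v$, we have $\E[g(U,V)|U]=0$.

Put $X=(\Lambda U,V)$ and $f(u,v)=g(u/\Lambda,v)/2$. By symmetry, $U$ and $V$ are uncorrelated. For large $\Lambda$ it follows that $PX=(\Lambda U,0)$, $\sigma_{d+1}=1$, and $f$ is $1$-Lipschitz.
\end{proof}

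\begin{proof}[Proof of Lemma~\ref{lem:pca}]
We use Theorem~3 of Zhivotovskiy (2024). It concerns a centered log-concave vector with covariance $\Gamma$ and $r_0=\Tr\,\Gamma/\|\Gamma\|_\op\le cm$. With probability at least $1-Ce^{-(r_0m)^{1/4}}-2e^{-r_0}$, the sample covariance of $m$ copies is within $C\|\Gamma\|_\op\sqrt{r_0/m}$ of $\Gamma$ in operator norm.

Let $r=\lfloor c'm\rfloor$ for a small constant $c'$. We may assume $r\ge1$, since otherwise the claim is void. Put $\delta=\Tr\,\Sigma/r$, and append $r$ independent standard Gaussians to $(\Sigma+\delta I)^{-1/2}X$. The resulting vector has $\|\Gamma\|_\op=1$ and $r\le r_0\le2r$. So $\pm(\hat\Sigma-\Sigma)\preceq\frac12(\Sigma+\delta I)$ with probability at least $1-C/m$. On this event, $\Sigma\preceq2\hat\Sigma+\delta I$ and the eigenvalues of $\hat\Sigma$ satisfy $2\hat\sigma_j\le3\sigma_j+\delta$. The $j$-th eigenvalue of $\hat P_m^\perp\Sigma\hat P_m^\perp$ is then at most $2\hat\sigma_{d+j}+\delta\le3\sigma_{d+j}+2\delta$. Sum over $j\le d$.
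\end{proof}

The proof of Theorem~\ref{thm:risk} needs two more lemmas. The first rests on a standard bound for the information content of a log-concave density (see Fradelizi, Madiman and Wang, 2016).

\begin{lemma}\label{lem:level}
Let $W$ have a log-concave density $p$ on $\R^d$.
\begin{itemize}
\item[(i)] For each $\delta\in(0,1]$ there is a bounded set $E$ with $\PP(W\notin E)\le\delta$ such that, for all measurable $h$,
\[
\int_Eh(w)^2\,dw\le C^d\,\delta^{-1/25}\sqrt{\det\Cov(W)}\ \|h(W)\|_{200}^2 .
\]
\item[(ii)] If $(W,V)$ has a log-concave density, then $\big\|\,\|\Cov(V|W)\|_\op^{1/2}\big\|_{200}\le Cd\,\|\Cov(V)\|_\op^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\iota=\log(\|p\|_\infty/p)$. If the origin is placed at a mode, then $\iota(\vartheta w)\le\vartheta\iota(w)$ for $\vartheta\in(0,1]$. A change of variables gives $\E e^{(1-\vartheta)\iota(W)}\le\vartheta^{-d}$. In particular,
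\begin{equation}\label{eq:iota}
\PP(\iota(W)>x)\le2^de^{-x/2}.
\end{equation}

(i): Take $E=\{\iota\le x\}$ with $e^x=4^d\delta^{-2}$, and let $\vartheta=1/100$. By H\"older's inequality and $\frac{1-2\vartheta}{1-\vartheta}\le1-\vartheta$,
\[
\|p\|_\infty\int_Eh^2\le e^{2\vartheta x}\,\E\big[h(W)^2e^{(1-2\vartheta)\iota(W)}\big]\le e^{2\vartheta x}\,\vartheta^{-d}\,\|h(W)\|_{2/\vartheta}^2 .
\]
Since Gaussians maximize entropy for a given covariance, $\|p\|_\infty^{-1}\le(2\pi e)^{d/2}\sqrt{\det\Cov(W)}$.

(ii): Assume $\E V=0$ and $\|\Cov(V)\|_\op=1$. Let $T=\langle e,V\rangle$ for a unit vector $e$. The function $G(w,x)=p(w)\PP(T>x|W=w)$ is log-concave by Pr\'ekopa's theorem. It satisfies $G\le\|p\|_\infty$ and $\int G(w',-2)\,dw'\ge3/4$. Hence, for each $w$,
\[
\PP\Big(T>\frac x2-1\Big)=2^{-d}\int G\Big(\frac{w+w'}2,\frac{x-2}2\Big)dw'\ge\frac34\,2^{-d}\sqrt{G(w,x)/\|p\|_\infty}.
\]
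So $\PP(T>x|W=w)\le C4^de^{\iota(w)-cx}$ for all $e$ and $x$. This gives $\|\Cov(V|W=w)\|_\op\le C(d+\iota(w))^2$, and \eqref{eq:iota} completes the proof.
\end{proof}

The second lemma is a leave-one-out bound of the type used by Zhang (2003) and Mourtada and Rosasco (2022).

\begin{lemma}\label{lem:loo}
Let $\hat f$ be the kernel regression estimator with kernel \eqref{eq:kernel} and $\lambda\ge1/n$, computed from $n$ independent copies of $(U,Y)$ with $|Y|\le1$. Let $f(u)=\E[Y|U=u]$. For every $g\in\mathcal H$ and every finite set $\mathcal C$,
\[
\E\|\hat f-f\|_{L^2(U)}^2\le4\|g-f\|_{L^2(U)}^2+4\lambda\|g\|_{\mathcal H}^2+\frac{4|\mathcal C|}n+\frac C{n\lambda}\E\big[1\wedge\mathrm{dist}(U,\mathcal C)^{3/2}\big].
\]
\end{lemma}

\begin{proof}
Take $n+1$ copies with Gram matrix $\mathbf K$. Put $\mathbf H=\mathbf K(\mathbf K+n\lambda I)^{-1}$ and $\mathbf f=(f(U_i))_i$. As $\mathbf K_{ii}=1$, Jensen's inequality gives $\mathbf H_{ii}\le1/(1+n\lambda)\le1/2$. The estimator $\hat f_{-i}$ that omits sample $i$ satisfies
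\[
(1-\mathbf H_{ii})\big(\hat f_{-i}(U_i)-\mathbf f_i\big)=(\mathbf H\mathbf f-\mathbf f)_i+\sum_{j\ne i}\mathbf H_{ij}(Y_j-\mathbf f_j).
\]
By exchangeability, the risk is thus at most $\frac4{n+1}\E\big[|\mathbf H\mathbf f-\mathbf f|^2+\Tr\,\mathbf H\big]$. Since $\mathbf H\mathbf f$ is the regularized fit to $\mathbf f$,
\[
|\mathbf H\mathbf f-\mathbf f|^2\le\sum_i(g(U_i)-\mathbf f_i)^2+n\lambda\|g\|_{\mathcal H}^2 .
\]
Next, $\Tr\,\mathbf H=\Tr\big(S(S+n\lambda I)^{-1}\big)$ with $S=\sum_iK_{U_i}\otimes K_{U_i}$ and $K_u=K(u,\cdot)$. Split this trace along the span of $\{K_z:z\in\mathcal C\}$ and its orthogonal complement, with projection $\Pi$ onto the latter. We obtain $\Tr\,\mathbf H\le|\mathcal C|+(n\lambda)^{-1}\sum_i\|\Pi K_{U_i}\|_{\mathcal H}^2$. Finally, $\|K_u\|_{\mathcal H}=1$, and \eqref{eq:kernel} gives $\|K_u-K_z\|_{\mathcal H}^2=2(1-K(u,z))\le C|u-z|^{3/2}$.
\end{proof}

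\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Condition on $Q=\hat P_m$. Write $X=(U,V)$ with $U=QX\in\R^d$, and let $b=\|Q^\perp\Sigma Q^\perp\|_{(d)}$. We show that the conditional risk of the unclipped estimator is at most $C(s+b)$. Clipping can only reduce the error, and it bounds the loss by $4$. The theorem then follows from Lemma~\ref{lem:pca} and $\Tr\,\Sigma\ge1$.

Let $t_l=2^ls$ for $l=0,\dots,L$, where $t_L\in[1,2)$. By interlacing, the $j$-th eigenvalue of $\Cov(U)$ is at most $\sigma_j$. Using $\sigma_1=1$, we get
\begin{equation}\label{eq:det}
t_l^{-d/2}\sqrt{\det(\Cov(U)+t_lI)}\le\Delta_d(t_l)\le2^{1-l/2}\Delta_d(s).
\end{equation}

\emph{Step 1: smoothing.}
Let $W_l=U+B_{t_l}$ for an independent Brownian motion $B$, and define $m_l$ by $m_l(W_l)=\E[f_\rho(X)|W_l]$. Given $W_l$, the vector $X$ is log-concave, and $\Cov(U|W_l)\preceq t_lI$ by the Brascamp--Lieb inequality. Hence
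\[
\|\Cov(X|W_l)\|_\op\le t_l+\|\Cov(V|W_l)\|_\op .
\]
Apply \eqref{eq:GM} conditionally on $W_l$. Then use \eqref{eq:kyfan} and Lemma~\ref{lem:level}(ii) for the pair $(W_l,V)$. This yields
\begin{equation}\label{eq:ml}
\|f_\rho(X)-m_l(W_l)\|_2^2\le C(t_l+b),\qquad\|f_\rho(X)-m_l(W_l)\|_{200}^2\le Cd^2(t_l+b).
\end{equation}
Let $\varphi_t$ be the density of $B_t$. Put $h_L=m_L$ and $h_l=m_l-m_{l+1}*\varphi_{t_l}$ for $l<L$, so that
\[
m_0*\varphi_s=\sum_{l=0}^Lh_l*\varphi_{t_l}.
\]
For $l<L$ we have $h_l(W_l)=\E[m_l(W_l)-m_{l+1}(W_{l+1})|W_l]$, while $h_L^2\le1\le t_L$. So \eqref{eq:ml} gives
\[
\|h_l(W_l)\|_{200}^2\le Cd^2\,2^l(s+b)\qquad\text{for all }l\le L.
\]

\emph{Step 2: approximation in $\mathcal H$.}
Let $E_l$ be the set of Lemma~\ref{lem:level}(i) for $W_l$ and $\delta_l=d^{-4}16^{-l}$. Define $g_l=(h_l\mathbf 1_{E_l})*\varphi_{t_l}$ and $g=\sum_lg_l$. Note that $(h*\varphi_{t_l})(U)=\E[h(W_l)|X]$. By Jensen's and H\"older's inequalities,
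\[
\|f_\rho(X)-g(U)\|_2\le\|f_\rho(X)-m_0(W_0)\|_2+\sum_l\delta_l^{1/4}\|h_l(W_l)\|_4\le C\sqrt{s+b}.
\]

Restricting \eqref{eq:kernel} to $r\in[t/2,t]$ shows that, for $t\le2$, the Fourier transform of $K(\cdot,0)$ on $\R^d$ is at least $c\,t^{3/4}(2\pi t)^{d/2}e^{-t|\xi|^2}$. The Fourier representation of the $\mathcal H$-norm therefore gives
\[
\|h*\varphi_t\|_{\mathcal H}^2\le Ct^{-3/4-d/2}\int h^2 .
\]
Combining this with Lemma~\ref{lem:level}(i) and \eqref{eq:det}, and absorbing powers of $d$ into $C^d$, we obtain
\[
\|g_l\|_{\mathcal H}^2\le C^d\,t_l^{-3/4}\,2^{4l/25}\,2^{-l/2}\Delta_d(s)\,2^l(s+b)=C^d\,2^{-0.09\,l}\,s^{-3/4}\Delta_d(s)(s+b).
\]
Summing the norms gives $\lambda\|g\|_{\mathcal H}^2\le C^d\Delta_d(s)(s+b)/(ns)$. This is at most $s+b$ if $C_1$ is large enough.

\emph{Step 3: choice of $\mathcal C$.}
Let $\eta$ be uniform on $[0,1]^d$ and independent of $U$, and let $\mathbb L_l=\sqrt{t_l}(\mathbb Z^d+\eta)$. The point of $\mathbb L_l$ nearest to $U$ has the law of $U$ plus an independent uniform vector on $\sqrt{t_l}[-\frac12,\frac12]^d$, which is log-concave. Let $E_l'$ be the set of Lemma~\ref{lem:level}(i) for this law and $\delta=4^{-l}$. Put $\mathcal C=\bigcup_l(\mathbb L_l\cap E_l')$. The lemma with $h=1$ and \eqref{eq:det} give
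\[
\E|\mathcal C|\le\sum_lt_l^{-d/2}\mathrm{vol}(E_l')\le C^d\Delta_d(s)\le ns,
\]
again for large $C_1$. Moreover, $\PP(\mathrm{dist}(U,\mathcal C)>\sqrt{dt_l})\le4^{-l}$ and $4^{-L}\le s^2$. Hence
\[
\E\big[1\wedge\mathrm{dist}(U,\mathcal C)^{3/2}\big]\le(ds)^{3/4}+\sum_{l<L}4^{-l}(dt_{l+1})^{3/4}+4^{-L}\le C(ds)^{3/4}\le Cn\lambda s .
\]

\emph{Step 4: conclusion.}
Let $f(u)=\E[Y|U=u]$. By orthogonality,
\[
\|f(U)-g(U)\|_2^2+\|f_\rho(X)-f(U)\|_2^2=\|f_\rho(X)-g(U)\|_2^2\le C(s+b).
\]
Since $n\lambda\ge1$, Lemma~\ref{lem:loo} applies. Averaged over $\eta$, it gives $\E\|\hat f_{\lambda,n}-f\|_{L^2(U)}^2\le C(s+b)$. Adding $\|f_\rho(X)-f(U)\|_2^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $U=PX\in\R^d$. Put $\eps^2=c's_d/d$ for a small constant $c'$, and let $R=4d\eps$. We use the random ball partition of Charikar et al.\ (1998). Take a Poisson process of points $(z_i,T_i)$ with Lebesgue intensity on $\R^d\times[0,\infty)$, and set
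\[
A_i=B(z_i,R)\setminus\bigcup_{j:\,T_j<T_i}B(z_j,R).
\]
A ball $B(u,\eps)$ lies in a single cell if the earliest ball that meets it contains it. This has probability $\big(\frac{R-\eps}{R+\eps}\big)^d\ge\frac12$. By Fubini's theorem we can fix a realization and finitely many cells $A_1,\dots,A_J$ such that $B(U,\eps)$ lies in one of them with probability at least $1/3$.

Let $h_i(u)=\eps\wedge\mathrm{dist}(u,A_i^c)$, so that $\sum_i\E h_i(U)^2\ge\eps^2/3$. For $w\in\{0,1\}^J$, the function $f_w=\sum_iw_ih_i=\max_iw_ih_i$ is $1$-Lipschitz and bounded by $\eps\le1$. Let $Y\in\{-1,1\}$ have conditional mean $f_w(U)$ given $X$.

The volume of $A_i$ is at most $(CR/\sqrt d)^d$. Theorem~\ref{thm:kls}(ii) therefore gives
\[
\PP(U\in A_i)\le\frac{(Cc's_d)^{d/2}}{\sqrt{\sigma_1\cdots\sigma_d}}=\frac{(Cc')^{d/2}}{ns_d}\le\frac1{ns_d}.
\]
With the other coordinates of $w$ fixed, the Kullback--Leibler divergence of the sample under $w_i=1$ from the sample under $w_i=0$ is at most $n\E h_i(U)^2\le c'\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Assouad's lemma now bounds the minimax risk from below by $\frac18\sum_i\E h_i(U)^2\ge\eps^2/24$.
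\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The index $d$ exists because $Bs_1=Bn^{-2/3}\le1$. We have $s=Bs_d\le\sigma_d\le1$ and
\[
n\ge ns_d=\prod_{j\le d}(\sigma_j/s_d)^{1/2}\ge B^{d/2}\ge e^d ,
\]
so $d\le\log n$. Since $1+\sigma_j/s\le2\sigma_j/s$ for $j\le d$, we get $\Delta_d(s)\le(2/B)^{d/2}ns_d\le C_1^{-d}ns$. Thus Theorem~\ref{thm:risk} applies.

If $d<D$, maximality gives $\sigma_{d+1}^{d+3}<B^{d+3}s_{d+1}^{d+3}=B^{d+3}s_d^{d+2}\sigma_{d+1}$, and hence $\sigma_{d+1}\le B^2s_d$. Finally, $s_d^{d+2}=n^{-2}\sigma_2\cdots\sigma_d\ge n^{-2}s_d^{d-1}$ shows that $s_d\ge n^{-2/3}\ge\Tr\,\Sigma/m$. All three terms in Theorem~\ref{thm:risk} are therefore at most $Cds_d$. Proposition~\ref{prop:lower} gives the last inequality.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
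\item B. Adcock, G. Maier and R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.
\item K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
\item X. Bing, X. He and C. Wang. Kernel ridge regression with predicted feature inputs and applications to factor-based nonparametric regression. arXiv:2505.20022, 2025.
\item P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
\item P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.
\item S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. AMS, 2014.
\item M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin. Approximating a finite metric by a small number of tree metrics. \emph{FOCS}, 1998.
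\item P. Constantine, E. Dow and Q. Wang. Active subspace methods in theory and practice. \emph{SIAM J. Sci. Comput.}, 36, 2014.
\item D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.}, 214, 2004.
\item S. Eckstein, A. Iske and M. Trabs. Dimensionality reduction and Wasserstein stability for kernel regression. \emph{J. Mach. Learn. Res.}, 24, 2023.
\item R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
\item M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. \emph{High Dimensional Probability VII}, 2016.
\item M. Gromov and V. Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.}, 105, 1983.
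\item K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.}, 91, 1998.
\item B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inven. Anal.}, 2023.
\item B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.}, 35, 2025.
\item Y. T. Lee and S. Vempala. Eldan's stochastic localization and the KLS hyperplane conjecture. \emph{FOCS}, 2017.
\item Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.
\item J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math.}, 360, 2022.
\item M. T. Parente, J. Wallin and B. Wohlmuth. Generalized bounds for active subspaces. \emph{Electron. J. Stat.}, 14, 2020.
\item O. Zahm, P. Constantine, C. Prieur and Y. Marzouk. Gradient-based dimension reduction of multivariate vector-valued functions. \emph{SIAM J. Sci. Comput.}, 42, 2020.
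\item T. Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Comput.}, 15, 2003.
\item N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. \emph{Electron. J. Probab.}, 29, 2024. arXiv:2108.08198.
\end{list}

\end{document}
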